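\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}

\title{Why Can't One Small Attention Layer Find the Largest Count?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers find it hard to count when the vocabulary is large. Yehudai et al.\ made this precise for the task of reporting how often the most frequent token occurs: one layer with $h$ heads, dimension $d$ and precision $p$ needs $dhp=\Omega(\min\{m,n\})$, where $m$ is the vocabulary size and $n$ is the context length. Their proof turns the transformer into an interactive protocol and invokes the lower bound for set disjointness. We give a direct proof of a few lines. Filling half of the context with a single token reveals how often that token occurred earlier, so the partial sums inside the attention layer must determine the whole histogram of the prefix. Counting histograms finishes the proof. The argument uses no outside result, and it gives the stronger bound $dhp=\Omega\big(\log\binom{m+n-1}{n}\big)$, which we show is optimal up to a constant factor.
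\end{abstract}

\section{Introduction}

Language models perform well on many difficult problems and still miscount the words in a short list. One way to understand such failures is to ask how large a transformer must be before any choice of weights solves the task. \citet{yehudai} study this question for two tasks. In \textbf{Query Count} (QC), the model reports how often the last token occurs. In \textbf{Most Frequent Element} (MFE), it reports the largest count of any token. On the sequence \texttt{b c b a b c}, the answers are $2$ and $3$.

Their main impossibility result, and the one that needs no assumption on the weights or on the MLP, is their Theorem 5.1. It says that a one-layer transformer for MFE must satisfy $dhp=\Omega(\min\{m,n\})$. The proof encodes two sets using three families of tokens, treats small vocabularies separately, simulates attention by a five-step protocol, and appeals to the communication complexity of set disjointness. We show that these steps can be replaced by one observation: \emph{a token that fills half of the context is a most frequent token}. Our contributions are as follows.

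\begin{itemize}[leftmargin=*]
\item \textbf{A direct proof.} We recover the histogram of a prefix from $h(d+1)$ partial sums, and count histograms (Theorem~\ref{thm:main}). One family of inputs serves for all $m$ and $n$. A second short argument covers implementations that round the normalized attention weights (Proposition~\ref{prop:passes}).
\item \textbf{The optimal bound.} The count of histograms improves the original bound by a logarithmic factor when $m$ and $n$ are far apart, and there is a matching construction (Theorem~\ref{thm:upper}).
\end{itemize}

We also include a condensed proof of their other lower bound for MFE, which concerns the Lipschitz constant of deep models. For that result the idea is theirs.

\section{Related Work}

Communication complexity is the usual route to lower bounds for one attention layer. The protocol of \citet{yehudai} follows \citet{sanford}, and \citet{bhattamishra} give a general simulation of this kind. Closest to our argument is that of \citet{peng}, who observe, in a lower bound for function composition, that a block of tokens affects the output at a fixed query only through $h(d+1)$ partial sums. We use this observation. More recently, one-way protocols were used by \citet{chakrabarti} for equality and by \citet{ma} for a graph task. \citet{kozachinskiy} treats infinite precision by means of VC dimension.

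A second line of work concerns frequent items in data streams. \citet{ams} reduce set disjointness to approximating the largest frequency. For exact answers, more elementary arguments are known. \citet{karp} show that a one-pass algorithm for frequent items must in effect remember the individual counts, and appending many copies of an item to learn about its past occurrences is a standard device \citep[see][]{cormode}. We take this device from that literature.

Thus both of our ingredients have been used before. Our contribution is to combine them into a proof of the MFE theorem that needs no communication lower bound and has the optimal dependence on $m$ and $n$. We know of no earlier proof of that theorem other than the original.

\section{Setting and Problem Setup}
\label{sec:setup}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and logarithms are to base $2$. The number of occurrences of a token $z$ in a sequence $\bu$ is $c_z(\bu)$, and the \emph{histogram} of $\bu$ is $(c_1(\bu),\dots,c_m(\bu))$. Sequences in $[m]^k$ have $\binom{m+k-1}{k}$ different histograms.

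\subsection{Transformers}
An input $\bx\in[m]^n$ is embedded as $X_i=\bv_{x_i}+\mathbf{p}_i\in\reals^d$, with arbitrary token embeddings $\bv_z$ and positional embeddings $\mathbf{p}_i$. The answer is read at the last position, so causal masking makes no difference for one layer. At that position, head $j\in[h]$ computes
\begin{equation}\label{eq:head}
\bo_j=\frac{\sum_{i=1}^n w_{j,i}\,V_jX_i}{\sum_{i=1}^n w_{j,i}}\in\reals^d,
\qquad
w_{j,i}=\exp\big(\langle K_jX_i,\,Q_jX_n\rangle/\sqrt d\,\big).
\end{equation}
The output $T(\bx)$ is obtained by applying an MLP of any width and depth to $X_n+\sum_j\bo_j$. Our one-layer lower bounds allow any function of $X_n,\bo_1,\dots,\bo_h$ in its place.

Altogether there are $h(d+1)$ scalar sums in \eqref{eq:head}, and the $i$-th term of each depends only on $i$, $x_i$ and $x_n$. As in \citet{yehudai}, \emph{precision $p$} means that every computed number, including every partial sum, has $p$ bits. The number format and the deterministic rounding rule are arbitrary. We evaluate heads in the quotient form \eqref{eq:head}, as their proof does, and we add terms from left to right. Other conventions are treated in Section~\ref{sec:lower}.

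\subsection{The Counting Task}
A transformer \emph{solves MFE} for context length $n$ and vocabulary size $m$ if
\[
T(\bx)=\max_{z\in[m]}c_z(\bx)\qquad\text{for all }\bx\in[m]^n .
\]
We assume $m\ge2$ and $n\ge4$ throughout. In the other cases $\min\{m,n\}\le3$, and the bound $dhp=\Omega(\min\{m,n\})$ is trivial.

\section{Most Frequent Element}
\label{sec:mfe}

We first present the one-layer lower bound, then the bound for deep models, and finally a construction showing that the one-layer bound cannot be improved.

\subsection{The Histogram Lower Bound ($L=1$)}
\label{sec:lower}

The following is Theorem 5.1 of \citet{yehudai} in a sharper form.

\begin{theorem}\label{thm:main}
Suppose that a one-layer transformer with $h$ heads, embedding dimension $d$, precision $p$ and an arbitrary MLP solves MFE for context length $n$ and vocabulary size $m$. Let $k=\lfloor n/2\rfloor-1$. Then
\[
h(d+1)p\;\ge\;\log\binom{m+k-1}{k}\;\ge\;\min\{m-1,\,k\}.
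\]
In particular, $dhp\ge\min\{m,n\}/10$.
\end{theorem}

The idea is to stop the sums in \eqref{eq:head} after $k$ terms and then continue with $\lceil n/2\rceil$ copies of a token $z$. The answer reveals how often $z$ occurred in the prefix. We can choose $z$ after the partial sums have been computed, so they must contain all the counts. This also explains why QC is easier: there the token to be counted is the last one, and every weight $w_{j,i}$ can depend on it. The proof is in Appendix~\ref{app:main}.

The sharper form matters at the precision $p=\Theta(\log n)$ of the construction with $d=m$ and $h=1$ in \citet[Theorem 5.3]{yehudai}. At that precision the original bound gives $dh=\Omega(m/\log n)$. For $n\ge m^2$, inequality \eqref{eq:binom} below gives $\log\binom{m+k-1}{k}=\Omega(m\log n)$. Hence $dh=\Omega(m)$, and the dimension in their construction is optimal up to a constant.

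\paragraph{Other conventions for the arithmetic.}
The proof needs only that the first $k$ terms of each sum affect the result through their $p$-bit partial sum. It therefore applies unchanged when the prefix and the suffix are summed separately and then combined, as in the original proof.

A different convention is to normalize and round the attention weights before multiplying them by the values. The terms in the prefix then depend on the suffix through the denominator. To cover this, consider any evaluation of the layer by a fixed sequence of left-to-right \emph{passes}. Each pass has its own $p$-bit accumulators, with fixed initial values. Their update at position $i$ may depend on their current values, on $i$, $x_i$ and $x_n$, and on the final values of earlier passes. The output is a function of $x_n$ and the final values of all the accumulators.

\begin{proposition}\label{prop:passes}
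If such an evaluation solves MFE with $B$ accumulators in total, then $2Bp\ge\min\{m,n\}/4-1$.
\end{proposition}

For example, the usual numerically stable implementation makes three passes, which compute the largest logit, the denominator and the weighted sum of values. It has $B=h(d+2)$, so $dhp\ge\min\{m,n\}/28$. The proof, in Appendix~\ref{app:passes}, is independent of Theorem~\ref{thm:main}.

\subsection{The Lipschitz Lower Bound ($L\ge1$)}

For any number $L$ of layers, \citet[Theorem 5.2]{yehudai} bound the sensitivity of the model. We state their result with an explicit constant.

\begin{theorem}\label{thm:lip}
Suppose that a transformer of any depth solves MFE, that its token embeddings in $\reals^d$ have norm at most $R$, and that its output is $K$-Lipschitz in $(X_1,\dots,X_n)$ for the Frobenius norm. Then $K\ge\sqrt{\lfloor n/2\rfloor}\;m^{1/d}/(4R)$.
\end{theorem}

Appendix~\ref{app:lip} gives their packing argument, arranged to produce the factor $m^{1/d}$ directly. The original calculation gives $m^{1/d}-1$, which is much smaller when $d\gg\log m$.

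\subsection{Upper Bound: Storing the Histogram Is Enough}

Let $M=\binom{m+n-1}{n}$ be the number of histograms of a whole input. Since $n\le5k$, and a histogram of total $5k$ is a sum of five histograms of total $k$, we have $M\le\binom{m+k-1}{k}^5$. So Theorem~\ref{thm:main} gives $dhp\ge\frac1{10}\log M$. This is the correct order.

\begin{theorem}\label{thm:upper}
Let $q$ and $r$ be positive integers with $q^r\ge M^2$. Some one-layer transformer with $h=1$, $d=2r$ and $p=O(\log(nq))$ solves MFE.
\end{theorem}

Any $q$ between $n$ and $M^2$, with the smallest admissible $r$, gives $dhp=O(\log M)$. The construction is standard random fingerprinting: uniform attention computes a linear hash of the histogram, and a very large MLP looks up the answer. The details are in Appendix~\ref{app:upper}.

\section{Conclusions and Future Work}

To report the largest count, one attention layer has to retain every count in a prefix of the input. This fact yields the lower bound of \citet{yehudai} in a few lines. In the model of Section~\ref{sec:setup}, it also identifies the least possible value of $dhp$ as $\Theta\big(\log\binom{m+n-1}{n}\big)$.

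Like the original theorem, our results concern models that are correct on every input. We have not determined whether the optimal value of $dhp$ can be reached, at every precision above $\log n$, with an MLP of polynomial size.

\appendix

\section{Proofs from Section~\ref{sec:mfe}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For $\bu\in[m]^k$ and $z\in[m]$, consider the input of length $n$
\[
\bx(\bu,z)=(u_1,\dots,u_k,\ \underbrace{z,\dots,z}_{\lceil n/2\rceil},\ 1).
\]
The token $z$ fills at least half of it, so
\[
T(\bx(\bu,z))=c_z(\bu)+\lceil n/2\rceil+\mathbb{I}[z=1].
\]
Let $S(\bu)$ list the values of the $h(d+1)$ sums in \eqref{eq:head} after $k$ terms. It does not depend on $z$, because the last token is always $1$. From $S(\bu)$ and $z$ we can finish the computation of $T(\bx(\bu,z))$, and so obtain $c_z(\bu)$. Thus the $h(d+1)p$ bits of $S(\bu)$ determine the histogram of $\bu$.

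Let $a\le b$ be the numbers $m-1$ and $k$ in increasing order. Counting histograms gives
\begin{equation}\label{eq:binom}
2^{h(d+1)p}\;\ge\;\binom{m+k-1}{k}=\prod_{i=1}^{a}\Big(1+\frac bi\Big)\;\ge\;\Big(1+\frac ba\Big)^{a}\;\ge\;2^{a}.
\end{equation}
The last claim follows from $d+1\le2d$ and $a\ge\min\{m,n\}/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:passes}}
\label{app:passes}

We apply the classical fooling set method \citep[see][]{kn} to inputs in which many tokens tie for the largest count.

\begin{proof}
Let $t=\lceil n/m\rceil$ and $s=\lfloor(n-1)/(2t)\rfloor$. Since $t\le2\max\{1,n/m\}$, we have $s\ge n/(2t)-1\ge\min\{m,n\}/4-1$. We show that $2Bp\ge s$, and may assume $s\ge1$.

Take the sequence in $[m]^n$ whose $i$-th token is $\lceil i/t\rceil$. No token occurs more than $t$ times, and each token in $[2s]$ occurs exactly $t$ times, always before position $n$. For an $s$-element set $A\subset[2s]$, let $\bx^A$ be obtained by moving one copy of each token of $A$ to the front. All these inputs have the same last token and the answer $t$. The \emph{record} of $A$ lists the value of every accumulator after position $s$ and after position $n$, on input $\bx^A$. It has $2Bp$ bits.

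Suppose that $A\ne A'$ have the same record. Let $\bx$ agree with $\bx^A$ on the first $s$ positions and with $\bx^{A'}$ on the rest. The first pass on $\bx$ runs as on $\bx^A$ through position $s$. There it reaches the common recorded values, so it continues as on $\bx^{A'}$ and ends with the common final values. By induction, the same holds for each later pass. The output on $\bx$ is therefore $t$. But a token of $A\setminus A'$ occurs $t+1$ times in $\bx$, a contradiction. Hence the records are distinct, and $2^{2Bp}\ge\binom{2s}{s}\ge2^s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}
\label{app:lip}

\begin{proof}
Let $s=\lfloor n/2\rfloor$ and let $y\ne z$ be tokens. Replacing $s$ entries of $(y,\dots,y)$ by $z$ lowers the answer by $s$ and moves the embedded input by $\sqrt s\,\|\bv_y-\bv_z\|$. Hence $\|\bv_y-\bv_z\|\ge\delta:=\sqrt s/K$, and in particular $\delta\le2R$. The $m$ open balls of radius $\delta/2$ around the token embeddings are disjoint and lie in a ball of radius $2R$. Comparing volumes gives $m(\delta/2)^d\le(2R)^d$, which is the claim.
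\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Choose $\ba_1,\dots,\ba_m\in[q]^r$ independently and uniformly, and put $\sigma(\bc)=\sum_z c_z\ba_z$ for a histogram $\bc$. If $c_z\ne c'_z$, then for any values of the other vectors, at most one value of $\ba_z$ makes $\sigma(\bc)=\sigma(\bc')$. So two distinct histograms collide with probability at most $q^{-r}\le M^{-2}$. There are fewer than $M^2$ pairs, so we can fix a choice for which $\sigma$ is injective on histograms of total $n$.

Embed $z$ as $(\ba_z,\mathbf 0)\in\reals^{2r}$, with zero positional embeddings. Take zero query and key matrices, and let the value matrix send $(\ba,\ba')$ to $(\mathbf 0,n\ba)$. On an input with histogram $\bc$, the head outputs $(\mathbf 0,\sigma(\bc))$, and the MLP receives $(\ba_{x_n},\sigma(\bc))$.

Write $\rho$ for the ReLU function. For an integer $y$ we have $\mathbb{I}[y=0]=\rho(y+1)-2\rho(y)+\rho(y-1)$, and the conjunction of bits $\alpha,\beta$ is $\rho(\alpha+\beta-1)$. With these gates the MLP computes, for each histogram $\bc'$, the bit $\beta_{\bc'}$ indicating whether its last $r$ input coordinates equal $\sigma(\bc')$. Only $\beta_{\bc}$ is $1$, so $\sum_{\bc'}\beta_{\bc'}\max_z c'_z$ is the correct answer. Every weight and every intermediate value is an integer of magnitude $O(n^2q)$. Thus $O(\log(nq))$ bits make the whole computation exact.
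\end{proof}

\end{document}
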